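# THE PRICE OF AN UNKNOWN NOISE VARIANCE IN POLYNOMIAL FITTING

Claude

*Autonomous unpublished manuscript*

We ask how closely the best least squares polynomial can be mimicked from $n$ observations when the noise is Gaussian with unknown variance. Suppose that the oracle risk, in units of the noise variance of one coefficient, is at most $r\in[1,n]$. We show that every data-driven choice of the degree has a worst-case excess risk of order at least $\sqrt r+r^2/n$, which is the order of the remainder obtained by Cao and Golubev. For $r=\rho n$, $0<\rho<1$, we find the exact asymptotics. Among all estimators, the minimax excess risk has the order $1+n/(1+n-r)^2$. Thus an oracle inequality with leading constant one and a bounded remainder exists if and only if $n-r$ is at least of order $\sqrt n$.

Key words: polynomial fitting, oracle inequality, unknown variance, minimax regret, lower bound.

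2020 Mathematics Subject Classification: Primary 62G05, 62C20; secondary 62J07.

## 1. Introduction

The aim of this paper is to determine how far the oracle inequalities of Cao and Golubev (2005) for an unknown noise variance can be improved. We observe
$$Y_i=f(X_i)+\sigma e_i,\qquad i=1,\dots,n,$$
where the design points $X_i\in\mathbb R$ are distinct, the $e_i$ are i.i.d. $\mathcal N(0,1)$, and both $f$ and $\sigma>0$ are unknown. Expanding the data in the polynomials that are orthonormal for the empirical measure of the design, we get the equivalent model
$$Z_k=\theta_k+\varepsilon\xi_k,\qquad k=0,\dots,n-1,\tag{1}$$
with $\varepsilon=\sigma/\sqrt n$ and i.i.d. $\mathcal N(0,1)$ variables $\xi_k$. A polynomial with coefficients $\hat\theta$ has mean square error $\|\hat\theta-\theta\|^2$ on the design. A *filter* $h\in[0,1]^n$ defines the estimator $hZ=(h_kZ_k)$, and the least squares polynomial of degree $q-1$ corresponds to the projection filter $h_k=\mathbf 1(k<q)$. The oracle risk is
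$$R(\theta,\varepsilon)=\min_{0\le q\le n}\Big\{\sum_{k\ge q}\theta_k^2+\varepsilon^2q\Big\}\le n\varepsilon^2.$$

No estimator in this paper may depend on $\varepsilon$. We measure the quality of $\hat\theta$ by its *regret*
$$\mathcal E(\hat\theta,\theta,\varepsilon)=\varepsilon^{-2}\big[\mathbf E_{\theta,\varepsilon}\|\hat\theta-\theta\|^2-R(\theta,\varepsilon)\big],$$
and we study the minimax regret
$$\Delta_n(r)=\inf_{\hat\theta}\ \sup\big\{\mathcal E(\hat\theta,\theta,\varepsilon):\ \theta\in\mathbb R^n,\ \varepsilon>0,\ R(\theta,\varepsilon)\le r\varepsilon^2\big\}.$$
We write $\Delta_n^{\rm sel}(r)$ when the infimum is restricted to *selection rules*, that is, to projection estimators with a data-driven, possibly randomized, dimension. The letters $C,c$ denote positive absolute constants whose values may vary.

Some restriction on the oracle risk is needed. Indeed, if the regret of $\hat\theta$ is at most $B$ for all $(\theta,\varepsilon)$, then $\mathbf E_{\theta,\varepsilon}\|\hat\theta-Z\|^2\le(4n+2B)\varepsilon^2$. Average this over $\theta\sim\mathcal N(0,(1-\varepsilon^2)I)$ and let $\varepsilon\to0$. It follows that $\hat\theta=Z$ almost everywhere, so the estimator merely interpolates the data.

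The case of known $\varepsilon$ is well understood. Unbiased risk estimation has regret $O(\sqrt r)$ (Kneip (1994)). Exponential weighting reduces it to a logarithm (Leung and Barron (2006), Chernousova, Golubev and Krymova (2013)), and $Q$-aggregation reduces it to a constant (Bellec and Yang (2020)).

For unknown $\varepsilon$, Cao and Golubev (2005) analyze two selection rules of the generalized cross-validation type, with dimensions up to $n/4$. After optimization of the free parameter, their Theorems 5 and 6 give
$$\Delta_n^{\rm sel}(r)\le C\big(\sqrt r+r^2/n\big),\qquad 2\le r\le n/4.\tag{2}$$
(Their oracle keeps at least two coefficients, which costs at most $2\varepsilon^2$.) Baraud, Giraud and Huet (2009) and Giraud (2008) treat general collections of models, with leading constants greater than one, and Golubev (2011) treats ordered smoothers. The closest result with leading constant one that we know is Theorem 6.2 of Bellec (2018). Its remainder is logarithmic in the number of projections, and it requires a variance estimate with relative error at most $1/8$. No such estimate exists uniformly over $R\le\rho n\varepsilon^2$ when $\rho>2/7$ and $n$ is large. The reason is that a signal with i.i.d. $\mathcal N(0,v-1)$ coefficients in noise of variance $1$ cannot be distinguished from pure noise of variance $v$, and one may take $9/7<v<1+\rho$.

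We prove that both terms in (2) are unavoidable for selection rules, whereas for general estimators
$$\Delta_n(r)\asymp1+\frac{n}{(1+n-r)^2},\qquad 1\le r\le n.\tag{3}$$
Hence the bounded remainder of Bellec and Yang can be achieved without knowing the variance up to $r=n-\sqrt n$, far into the range where the variance cannot be estimated consistently. It cannot be achieved when $n-r=o(\sqrt n)$.

The results are stated in Section 2 and proved in Section 3. Section 4 comments on their scope.

## 2. Oracle Inequalities and Lower Bounds

2.1. SELECTION OF THE DEGREE. We begin with the class of methods to which (2) refers.

**Theorem 1.** (i) *For all $1\le r\le n$,*
$$\Delta_n^{\rm sel}(r)\ge c\big(\sqrt r+r^2/n\big).$$
(ii) *For every fixed $\rho\in(0,1)$,*
$$\lim_{n\to\infty}\frac{\Delta_n^{\rm sel}(\rho n)}n=\varphi(\rho),\qquad\text{where}\quad \varphi(\rho)=\max_{1\le v\le1+\rho}2\,\frac{\sqrt v-1}{\sqrt v+1}\cdot\frac{1+\rho-v}{2-v}.$$

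A square root term is known to be necessary for choosing between two projections, even with known variance (see Bellec (2018), Section 3). The term $r^2/n$ is the price of the unknown variance. Since $\varphi(\rho)\sim\rho^2/8$ as $\rho\to0$, no selection rule satisfies Theorems 5 and 6 of Cao and Golubev with a constant below $1/8$ in front of this term. As $\rho\to1$, we have $\varphi(\rho)\to6-4\sqrt2\approx0.34$.

2.2. A COMBINATION OF THREE PROJECTIONS. A simple calculation explains why shrinkage can do better. Let $\mathbf EZ_k^2=v$, and let $t$ be a number with $\varepsilon^2\le t\le v$. The risk of $(1-t/v)Z_k$ equals
$$\varepsilon^2-\frac{t(2\varepsilon^2-t)}v=\theta_k^2-\frac{(v-t)(v+t-2\varepsilon^2)}v .$$
So if $t\le2\varepsilon^2$, shrinking is at least as good as both keeping and dropping $Z_k$. In other words, the variance may be overestimated by a factor of two. Now consider the *gain* of the oracle over interpolation,
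$$\Gamma=\Gamma(\theta,\varepsilon)=n-R(\theta,\varepsilon)/\varepsilon^2.$$
It is positive exactly when the average of $\mathbf EZ_k^2$ over some final segment of indices is less than $2\varepsilon^2$. Our construction exploits the agreement of these two thresholds.

Denote the residual sum of squares by
$$T(m)=\sum_{k=n-m}^{n-1}Z_k^2,\qquad 0\le m\le n.$$
Let $A\ge10^6$ be a constant, let $g\ge A^2$ be a parameter, and suppose that $\ell=\lceil A^3\log g\rceil\le n$. First compute a rough variance estimate and two penalized fits:
$$t=\min_{\ell\le m\le n}\frac{T(m)}m,\qquad N=\arg\min_{\ell\le m\le n}\Big\{T(m)-\frac74tm\Big\},\qquad N'=\arg\min_{\ell\le m\le n}\big\{T(m)-3tm\big\}.$$
Ties are broken by any fixed rule. Next refine the variance estimate. With $\log_+=\max(\log,0)$, put
$$\gamma=\min(g,\sqrt N),\qquad p_m(\gamma)=16\sqrt{\frac{\log_+(\gamma^2/m)}m},\qquad \tau=\min_{\ell\le m\le N}[1+p_m(\gamma)]\frac{T(m)}m .$$
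Finally, define
$$u=\Big(1-\frac A\gamma\Big)\frac{\tau N}{T(N)},\qquad 
\hat h^g_k=\begin{cases}1,&k<n-N',\\ 3/4,&n-N'\le k<n-N,\\ 1-u,&k\ge n-N.\end{cases}\tag{4}$$
We shall see that $N\le N'$ and $1/4<u<1$. Thus $\hat h^gZ$ is a convex combination of three least squares fits, one of which interpolates the data.

Several ingredients of (4) have familiar origins. The factor $1-u$ is a perturbed version of that of James and Stein (1961). The correction $p_m$ resembles the multiscale calibration of Dümbgen and Spokoiny (2001). Averaging fits so that convexity absorbs the error of selection is the idea behind Audibert (2007) and $Q$-aggregation.

**Theorem 2.** *There are absolute constants $A$ and $C$ such that, for all $g\ge A^2$ and all $n,\theta,\varepsilon$ with $\Gamma(\theta,\varepsilon)\ge\ell$,*
$$\mathcal E(\hat h^gZ,\theta,\varepsilon)\le C\Big[1+\frac n{g^2}+\mathbf 1(\Gamma<g)\,\frac n\Gamma\log\frac{eg}\Gamma\Big].$$

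Take $g=\sqrt n$ when $n$ exceeds a suitable absolute constant, and use $Z$ otherwise. This gives an estimator $\hat\theta$ that needs no information on $\theta$ or $\varepsilon$ and satisfies
$$\mathbf E_{\theta,\varepsilon}\|\hat\theta-\theta\|^2\le R(\theta,\varepsilon)+C\varepsilon^2\qquad\text{whenever}\quad R(\theta,\varepsilon)\le(n-\sqrt n)\varepsilon^2.\tag{5}$$
For example, when $r=n/4$ its regret is bounded, while every selection rule has a worst-case regret of order at least $n$.

2.3. A LOWER BOUND FOR ALL ESTIMATORS. The last term in Theorem 2 is forced by good behavior at $\theta=0$.

**Theorem 3.** *Let $g\le\sqrt n$ and $1\le G\le10^{-6}g$. If $\mathcal E(\hat\theta,0,\varepsilon)\le n/g^2$ for all $\varepsilon>0$, then*
$$\sup_{\Gamma(\theta,\varepsilon)\ge G}\mathcal E(\hat\theta,\theta,\varepsilon)\ge\frac n{32}\min\Big\{1,\frac1G\log\frac gG\Big\}.$$

Consider the estimators whose regret at zero is bounded by a fixed, sufficiently large constant. By Theorems 2 and 3, their best worst-case regret over $\{\Gamma\ge G\}$ is bounded for $G\ge\sqrt n$, and has the order
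$$\frac nG\log\frac n{G^2}\qquad\text{for}\quad C\log n\le G\le c\sqrt n.\tag{6}$$
So it jumps from a constant to the order $\sqrt n$ when $G$ changes by a constant factor.

2.4. THE MINIMAX REGRET. The two previous theorems lead to our main result.

**Theorem 4.** *For all $1\le r\le n$,*
$$c\Big[1+\frac n{(1+n-r)^2}\Big]\le\Delta_n(r)\le C\Big[1+\frac n{(1+n-r)^2}\Big].$$

A comparison with (6) shows that no single estimator attains this order for all $r$ simultaneously. The estimator in (5) attains it for all $1\le r\le n-\sqrt n$.

## 3. Proofs

The filters we construct do not change when $Z$ is rescaled, so in all upper bounds we take $\varepsilon=1$. Put
$$S(m)=\sum_{k=n-m}^{n-1}Z_k\xi_k,\qquad V(m)=\mathbf ET(m)=m+\sum_{k=n-m}^{n-1}\theta_k^2 .$$
The projection that drops the last $m$ coefficients has risk $n+V(m)-2m$. Let $m^*$ minimize this risk, and let $h^*$ be the corresponding filter. Then
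$$\Gamma=2m^*-V(m^*)\le m^*,\qquad V(m)-V(m^*)\ge2(m-m^*)\quad\text{for all }m.\tag{7}$$
Since $\hat hZ-\theta=\xi-(1-\hat h)Z$, the regret of a data-driven filter $\hat h$ equals $\mathbf ED$, where
$$D=\|\hat hZ-\theta\|^2-\|h^*Z-\theta\|^2=\sum_k\big[(1-\hat h_k)^2Z_k^2-2(1-\hat h_k)Z_k\xi_k\big]-T(m^*)+2S(m^*).\tag{8}$$

Following Cao and Golubev, we control the noise by the Doob inequality. Let
$$W(m)=\big(T(m)-V(m),\ S(m)-m\big),$$
and let $|\cdot|$ be the maximum norm on $\mathbb R^2$. Define
$$\mu_j(\alpha)=\max_{0\le m\le n}\big[|W(m)-W(j)|-\alpha|V(m)-V(j)|\big],\qquad U_j=\max_{j\le m\le n}\frac{|W(m)|}{V(m)}.$$
In $U_j$ the index may be any positive real number, and an empty maximum is zero.

**Lemma 1.** *For nonrandom $j$, and for $0<\alpha\le1$, $x\ge0$, $0<y\le2$,*
$$\mathbf P\{\mu_j(\alpha)>x\}\le8e^{-\alpha x/4},\qquad \mathbf P\{U_j>y\}\le8e^{-jy^2/16},\qquad \mathbf E\max_{m\le j}|W(m)|^2\le CV(j).$$

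*Proof.* Each coordinate of $W$ has independent increments $\xi_k^2-1+b\theta_k\xi_k$, with $b=2$ or $b=1$. For $|\lambda|\le1/4$, the logarithm of the Laplace transform of such an increment is
$$-\lambda-\frac12\log(1-2\lambda)+\frac{\lambda^2b^2\theta_k^2}{2(1-2\lambda)}\le4\lambda^2(1+\theta_k^2).$$
Apply the Doob inequality to the exponential supermartingales with $\lambda=\pm\alpha/4$, for both coordinates and in both directions from $j$. This gives the first bound. The second follows because $U_j>y$ implies $\mu_0(y/2)>jy/2$. The third follows from $\max_{m\le j}|W(m)|\le V(j)^{1/2}+\mu_0(V(j)^{-1/2})$ for $j\ge1$. $\square$

The next lemma handles events of small probability.

**Lemma 2.** *Let $\Gamma>0$. Suppose that a data-driven filter satisfies $\hat h_k=1$ for $k<n-\hat m$, where $T(\hat m)\le3nT(m^*)/m^*$. Then $\mathbf ED\mathbf 1(B)\le Cn\sqrt{\mathbf P(B)}$ for any event $B$.*

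*Proof.* We have $D\le\|\hat hZ-\theta\|^2\le2\|\xi\|^2+6nT(m^*)/m^*$. Since $V(m^*)\le2m^*$, the right-hand side has second moment at most $Cn^2$. It remains to use the Cauchy–Schwarz inequality. $\square$

3.1. PROOF OF THEOREM 1. The lower bounds use Gaussian signals that imitate the noise. This is a standard device when the variance is unknown; see Giraud, Huet and Verzelen (2012) for related impossibility results.

*Lower bounds.* Let $\varepsilon^2=s$, and let the $\theta_k$ be independent $\mathcal N(0,v_k-s)$ with $v_k\ge s$. Then the $Z_k$ are independent $\mathcal N(0,v_k)$ and $\mathbf E(\theta_k|Z)=(1-s/v_k)Z_k$. Hence any selection rule $\hat h$ has Bayes risk
$$\mathbf E\|\hat hZ-\theta\|^2=\mathbf E\|\theta\|^2+\sum_k(2s-v_k)\pi_k,\qquad \pi_k=\mathbf E\hat h_kZ_k^2/v_k\in[0,1].\tag{9}$$
For given $v_k$, the numbers $\pi_k$ do not depend on $s$.

First take $s=1$ and $L=\lfloor r\rfloor$, with $v_k=2$ for $k<L$ and $v_k=1$ otherwise. The Bayes risk is at least $L$, while $R(\theta,1)\le\min(L,\|\theta\|^2)\le r$. By the central limit theorem,
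$$\Delta^{\rm sel}_n(r)\ge\mathbf E(L-\chi_L^2)_+\ge c\sqrt r.\tag{10}$$

Next let $1<v<2$, and let $L\in[0,r]$ be an integer. Take $v_k=2\sqrt v$ for $k<L$ and $v_k=v$ otherwise. Put $\Pi=\sum_{k<L}\pi_k$, and let $\Delta\ge0$ be the worst-case regret of the rule over $\{R\le r\varepsilon^2\}$.

For $s=v$ we have $\theta_k=0$ for $k\ge L$, so $R\le\min(Lv,\|\theta\|^2)$ and the prior is supported by the class. Therefore (9) gives
$$\sqrt v\,\Delta\ge2(\sqrt v-1)\Pi .$$
For $s=1$ we compare the rule with the projection of dimension $L$. By (9), the mean regret is at least $2(\sqrt v-1)(L-\Pi)$. The prior probability of leaving the class is at most
$$P=\mathbf P\{L+(v-1)\chi^2_{n-L}>r\},$$
and the regret of a selection rule never exceeds $\|\theta\|^2+n$. Thus
$$\Delta+Cn\sqrt P\ge2(\sqrt v-1)(L-\Pi).$$
Adding the two inequalities, we get
$$\Delta^{\rm sel}_n(r)\ge2L\,\frac{\sqrt v-1}{\sqrt v+1}-Cn\sqrt P.\tag{11}$$

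For $L=\lfloor r/4\rfloor$ and $v=1+r/(4n)$ we have $P\le\mathbf P\{\chi_n^2>3n\}\le e^{-cn}$. Hence $\Delta^{\rm sel}_n(r)\ge cr^2/n-C$, which together with (10) proves (i).

For $r=\rho n$, fix $v\in(1,1+\rho)$ and $0<\lambda<(1+\rho-v)/(2-v)$, and take $L=\lfloor\lambda n\rfloor$. Then $\lambda+(v-1)(1-\lambda)<\rho$, so $P\to0$. Optimizing (11) over $\lambda$ and $v$ gives the lower bound in (ii).

*Upper bound in* (ii). Put $\kappa=1-\rho$. By (7), $m^*\ge\Gamma\ge\kappa n$. In this part all minima are over integers $m\in[\kappa n,n]$. Let
$$s_+=\min_m\frac{T(m)}m,\qquad s_-=\min_m\frac{T(m)}{2m-\kappa n}.$$
Let $m_+$ minimize $T(m)-2s_+m$, and let $m_-$ attain the minimum defining $s_-$. Then $m_-$ minimizes $T(m)-2s_-m$. Our rule drops the last $\hat m$ coefficients, where $\hat m$ is chosen as follows.

If $s_-\ge s_+$ or $m_-=m_+$, put $\hat m=m_+$. Otherwise $L=m_+-m_->0$, and we put
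$$v=\frac{s_+}{s_-}>1,\qquad w=\frac{T(m_+)-T(m_-)}{s_-L}\in[2,2v].$$
In this case take $\hat m=m_+$ with probability $\pi$ and $\hat m=m_-$ otherwise, where
$$\pi(w-2)=(1-\pi)(2-w/v).$$
Call this common value $\omega$. If $\omega>0$, then
$$2(v-1)=\frac\omega\pi+\frac{v\omega}{1-\pi}\ge\omega(1+\sqrt v)^2 .$$
Moreover, $s_+m_-\le T(m_-)=s_-(2m_--\kappa n)$, that is, $(2-v)m_-\ge\kappa n$. It follows that $v\le1+\rho$ and $L\le n-m_-\le n(1+\rho-v)/(2-v)$. Hence $L\omega\le n\varphi(\rho)$.

Consider
$$F(s)=\mathbf E\big[T(\hat m)/s-2\hat m\,\big|\,Z\big]-\big[T(m^*)/s-2m^*\big].$$
In the randomized case, the minimizing properties of $m_\pm$ give $F(s_\pm)\le L\omega$. In the other cases $F\le0$ at the ends of the interval $I=[\min(s_-,s_+),s_+]$. Since $F$ is affine in $1/s$, we always have $F\le n\varphi(\rho)$ on $I$.

Also $T(\hat m)\le T(m_+)\le2s_+n\le2nT(m^*)/m^*$. By Lemmas 1 and 2, the event $\{U_{\kappa n}>n^{-1/4}\}$ contributes at most $o(n)$ to the regret. On its complement,
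$$s_+\ge1-n^{-1/4},\qquad s_-\le T(m^*)/V(m^*)\le1+n^{-1/4}.$$
So $I$ contains a point $s$ with $|s-1|\le n^{-1/4}$. On the same event, $T(m)\le Cn$ and $|S(m)-m|\le Cn^{3/4}$ for $m=\hat m$ and $m=m^*$. Now (8) gives
$$\mathbf E(D|Z)\le F(s)+Cn^{3/4}\le n\varphi(\rho)+Cn^{3/4}.$$
All the estimates are uniform over the class, which finishes the proof. $\square$

3.2. PROOF OF THEOREM 2. Put $\eta=10^{-3}$. In this subsection the constants $C$ do not depend on $A$, which will be chosen at the end.

Since $\gamma\ge A^{3/2}$ and $\ell\ge A^3\log g$, we have
$$a:=A/\gamma\le\eta,\qquad p_m(\gamma)\le p_m(g)\le\eta\quad\text{for }m\ge\ell .$$
A minimizer of $T(m)-\lambda m$ is nondecreasing in $\lambda$, so $N\le N'$. Comparison with the index that attains $t$ shows that $T(N)\le7tN/4$ and $T(N')\le3tN'$. Since $p_N(\gamma)=0$, it follows that
$$t\le\tau\le T(N)/N\le7t/4,\qquad 1/4<u\le1-a.\tag{12}$$

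Let $\Omega=\{U_\ell\le\eta\}$. By Lemma 1, $\mathbf P(\Omega^c)\le8g^{-4}\le1/2$. By (7), $m^*\ge\ell$, so $t\le T(m^*)/m^*$. Lemma 2 with $\hat m=N'$ therefore yields
$$\mathbf ED\mathbf 1(\Omega^c)\le Cn/g^2.\tag{13}$$

To work on $\Omega$ we need three lemmas. The first controls underestimation of the variance.

**Lemma 3.** *For a nonrandom $\gamma_0\in(0,g]$, let $\tau_0=\min_{\ell\le m\le n}[1+p_m(\gamma_0)]T(m)/m$. Then $\mathbf E(1-\tau_0)_+^2\le C/\gamma_0^2$.*

*Proof.* Suppose that $\tau_0<1-y$, where $0<y<1$. Since $V(m)\ge m$ and $p_m(\gamma_0)\le1$, there is an $m\ge\ell$ with
$$|W(m)|/V(m)>[y+p_m(\gamma_0)]/2 .$$
Put $j_i=\gamma_0^2e^{-i-1}$ for $i\ge0$. For $j_i\le m<ej_i$ we have $p_m^2(\gamma_0)\ge256i/(ej_i)$. Apply Lemma 1 to the range $m\ge\gamma_0^2$ and to each range $[j_i,ej_i)$ that contains an index $m\ge\ell$. This gives
$$\mathbf P\{1-\tau_0>y\}\le8e^{-\gamma_0^2y^2/64}+8\sum_{i\ge0}e^{-4i/e}e^{-j_iy^2/64}.$$
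Multiplying by $2y$ and integrating, we obtain the bound $512\gamma_0^{-2}\big[1+\sum_{i\ge0} e^{i+1-4i/e}\big]$. The series converges because $4/e>1$. $\square$

The indices $N$ and $N'$ need not be concentrated, but they can be compared with one deterministic scale. Define
$$t_0=\min_{\ell\le m\le n}\frac{V(m)}m\in[1,2],\qquad M=\max\{m\le n:\ V(m)\le2t_0m\}.$$
Clearly $\ell\le m^*\le M$ and $V(M)\le4M$.

**Lemma 4.** *On $\Omega$ we have $|t/t_0-1|\le\eta$, $\ N\le M\le4N'$, and $S(N)\le(1+4\eta)N$.*

*Proof.* The first claim is immediate from the definition of $\Omega$. By (12),
$$V(N)\le\frac74\cdot\frac{1+\eta}{1-\eta}\,t_0N\le2t_0N\le4N.$$
This gives $N\le M$ and the bound on $S(N)$. Finally, $T(M)\le2(1+\eta)t_0M\le9tM/4$, whence
$$-3tN'\le T(N')-3tN'\le T(M)-3tM\le-3tM/4.\qquad\square$$

Introduce the random variables
$$\mu=\max\{\mu_{m^*}(\eta),\mu_M(\eta)\},\qquad \zeta=\max_{m\le M}|W(m)| .$$
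By Lemma 1, $\mathbf E\mu\le C$ and $\mathbf E\zeta^2\le CM$. For the filter (4), formula (8) reads
$$D=u^2T(N)-2uS(N)+H-T(m^*)+2S(m^*),\tag{14}$$
where
$$H=\tfrac1{16}[T(N')-T(N)]-\tfrac12[S(N')-S(N)].$$
Let $D_0$ be the right-hand side of (14) with $u$ replaced by $1$, and put $y=(1-a)\tau$. Since $uT(N)=yN$, we have
$$D=D_0+J,\qquad J=2(1-u)[S(N)-yN]-(1-u)^2T(N).\tag{15}$$

**Lemma 5.** *On $\Omega$,*
$$D_0\le-\tfrac1{10}(N'-N)+4(N-m^*)_++7\mu,\tag{16}$$
$$H\le-\tfrac1{10}(N'-N)+\zeta+\mu.\tag{17}$$
*If in addition $t_0\le1.1$, then $(N-m^*)_+\le40\mu$.*

*Proof.* On $\Omega$ we have $0.999\le t\le2.002$. Let $(m,K)$ be either $(N,7/4)$ or $(N',3)$, and put $b=m-m^*$. By the definition of $m$, we have $T(m)-T(m^*)\le Ktb$. Together with (7), this gives
$$2b\le V(m)-V(m^*)\le Ktb+\eta|V(m)-V(m^*)|+\mu .$$
Hence $|V(m)-V(m^*)|\le7|b|+2\mu$, and
$$(2-Kt)b\le|W(m)-W(m^*)|\le7\eta|b|+2\mu.\tag{18}$$
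Write $d=N-m^*$ and $d'=N'-m^*$. For $K=3$, inequality (18) gives $(-d')_+\le3\mu$. If $t_0\le1.1$, then $2-7t/4-7\eta\ge0.05$, and (18) with $K=7/4$ gives $d_+\le40\mu$.

Next, rearrange $D_0$ and apply (18):
$$\begin{aligned}D_0&=\tfrac{15}{16}[T(N)-T(m^*)]-\tfrac32[S(N)-S(m^*)]+\tfrac1{16}[T(N')-T(m^*)]-\tfrac12[S(N')-S(m^*)]\\&\le\beta d-\beta'd'+11\eta(|d|+|d'|)+4\mu,\end{aligned}$$
where
$$\beta=\tfrac{105}{64}t-\tfrac32\in[0.12,\,2],\qquad\beta'=\tfrac12-\tfrac3{16}t\in[0.12,\,0.5].$$
We have $\beta d\le-0.12|d|+4d_+$ and $-\beta'd'\le-0.12|d'|+3\mu$. Since $|d|+|d'|\ge N'-N$, this proves (16).

Finally, $T(N')-T(N)\le3t(N'-N)$, so
$$H\le-\beta'(N'-N)+\tfrac12|W(N')-W(N)| .$$
If $N'\le M$, the last norm is at most $2\zeta$. If $N'>M$, then $T(N')-T(M)\le3t(N'-M)$ gives, as above, $V(N')-V(M)\le7(N'-M)+2\mu$. Therefore $|W(N')-W(M)|\le7\eta(N'-M)+2\mu$. Since $N\le M$, in both cases
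$$|W(N')-W(N)|\le2\zeta+7\eta(N'-N)+2\mu,$$
and (17) follows. $\square$

We complete the proof by distinguishing two cases according to the nonrandom number $t_0$.

*Case 1: $t_0\le1.1$.* Here the variance is estimated fairly well, and we only have to show that the shrinkage does little harm. By Lemma 5, on $\Omega$,
$$D\le C\mu-\tfrac1{10}(N'-N)+J .$$

If $N<M/8$, then $N'-N\ge N$ by Lemma 4. Since $y\ge1-2\eta$, formula (15) gives $J\le12\eta N\le(N'-N)/10$.

If $N\ge M/8$, then $\gamma\ge\gamma_0:=\min(g,\sqrt{M/8})$, and so $\tau\ge\tau_0$, with $\tau_0$ as in Lemma 3. Also $\tau\le4$ and $T(N)\ge N/2$ by (12). Thus
$$S(N)-yN\le\zeta+N(1-\tau_0)_++4AN/\gamma_0 .$$
Maximizing the quadratic expression (15) in $1-u$, we get
$$J\le\frac{[S(N)-yN]_+^2}{T(N)}\le C\Big[\frac{\zeta^2}M+M(1-\tau_0)_+^2+\frac{A^2M}{\gamma_0^2}\Big].$$
Since $M/\gamma_0^2\le8+n/g^2$, Lemma 3 yields
$$\mathbf ED\mathbf 1(\Omega)\le CA^2(1+n/g^2).\tag{19}$$

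*Case 2: $t_0>1.1$.* Now the variance is overestimated. However, the last block carries a substantial signal, and the factor $1-A/\gamma$ recovers a part of it. On $\Omega$ we have $y\ge1.08$. Put
$$x=T(m^*)/m^*,\qquad\Lambda=\big[x-2+3p_{m^*}(g)\big]_+ .$$
We claim that on $\Omega$
$$D\le-\frac{aN}{25}-\frac{N'-N}{10}+C\big(\mu+\zeta+\sqrt M+M\Lambda\big).\tag{20}$$

Suppose first that $N\le m^*$. By (12), (15) and Lemma 4,
$$J\le2(1-u)(1+4\eta-1.08)N\le-aN/10,$$
and (20) follows from (16).

Suppose now that $N>m^*$. Let
$$\psi(z)=z(2-z),\qquad Q=N^2/T(N),\qquad Q^*=m^*/x .$$
Then $u^2T(N)-2uN=-\psi(y)Q$ and $2m^*-T(m^*)=\psi(x)Q^*$. So (14) and (17) give
$$D\le\psi(x)Q^*-\psi(y)Q-\tfrac1{10}(N'-N)+5\zeta+\mu.\tag{21}$$
By (12), $N/4\le Q\le N\le M$. The key point is that $Q\ge Q^*$. Indeed, the definition of $N$ and the inequality $t\le x$ give
$$T(N)\le xm^*+\tfrac74t(N-m^*)\le x(2N-m^*)\le xN^2/m^* .$$

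Put $x'=[1+p_{m^*}(\gamma)]x$. Since $\ell\le m^*\le N$, we have $\tau\le x'$. On $\Omega$ we also have $x\le x'\le2.01$. The derivative of $\psi$ is at most $-0.16$ on $[1.08,\infty)$, and $x'-y\ge a\tau\ge a$. Hence $\psi(y)\ge\psi(x')+0.16a$, and
$$\begin{aligned}\psi(x)Q^*-\psi(y)Q&\le-0.16aQ+[\psi(x)-\psi(x')]Q^*-\psi(x')(Q-Q^*)\\&\le-aN/25+3m^*p_{m^*}(\gamma)+3M(x'-2)_+ .\end{aligned}$$
In the last line we used $\psi(x)-\psi(x')=(x'-x)(x+x'-2)$. Finally, $m^*p_{m^*}(\gamma)\le16\gamma\le16\sqrt M$ and $(x'-2)_+\le\Lambda$. Together with (21), this proves (20).

Let us bound $\mathbf E\Lambda$. Put $\nu=T(m^*)-V(m^*)$. Then $x-2=(\nu-\Gamma)/m^*$ and $\mathbf E\nu^2\le4V(m^*)\le8m^*$. Since $(\nu-\Gamma/2)_+\le\nu^2/(2\Gamma)$,
$$\mathbf E\Lambda\le\frac4\Gamma+\Big[3p_{m^*}(g)-\frac\Gamma{2m^*}\Big]_+ .$$
With $z=\Gamma/\sqrt{m^*}$, the expression in brackets does not exceed
$$\frac1\Gamma\Big[48z\sqrt{2\log_+(g/\Gamma)}-\frac{z^2}4\Big]+\frac1\Gamma\Big[48z\sqrt{2\log_+z}-\frac{z^2}4\Big].$$
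Maximizing each term over $z>0$, we find that $\mathbf E\Lambda\le C[1+\log_+(g/\Gamma)]/\Gamma$.

Now let $\gamma_1=\min(g,\sqrt M)$. On $\Omega$ we have $A/\gamma_1\le a\le1$, so by Lemma 4
$$\frac{aN}{25}+\frac{N'-N}{10}\ge\frac{AN'}{25\gamma_1}\ge\frac{AM}{100\gamma_1}.$$
The last quantity is nonrandom, and $\mathbf P(\Omega)\ge1/2$. Taking expectations in (20), we arrive at
$$\mathbf ED\mathbf 1(\Omega)\le-\frac A{200}\max\Big(\frac Mg,\sqrt M\Big)+C_0\sqrt M+C_0\frac M\Gamma\Big[1+\log_+\frac g\Gamma\Big],$$
where $C_0$ does not depend on $A$. Choose $A=\max(10^6,400C_0)$. The right-hand side is then nonpositive when $\Gamma\ge g$, and at most $C_0(n/\Gamma)\log(eg/\Gamma)$ when $\Gamma<g$. Combining this with (13) and (19) proves the theorem. $\square$

3.3. PROOF OF THEOREM 3. The argument is in the spirit of the constrained risk inequality of Brown and Low (1996). We take a Gaussian signal slightly stronger than the noise, and condition a short final segment of it to give the oracle the required gain.

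Put
$$\delta=\frac18\min\Big\{1,\frac1G\log\frac gG\Big\},\qquad m=\lceil G/\delta\rceil .$$
Then $1/(8G)\le\delta\le1/8$ and $m\le2G/\delta\le16G^2\le n/2$. Let $\varepsilon=1$, and let $\mathsf P$ be the prior under which the $\theta_k$ are i.i.d. $\mathcal N(0,1+\delta)$. Consider the event
$$B=\Big\{\sum_{k\ge n-m}\theta_k^2\le m-G\Big\}.$$
On $B$ we have
$$R(\theta,1)\le n-m+\sum_{k\ge n-m}\theta_k^2\le n-G,\tag{22}$$
so $\Gamma(\theta,1)\ge G$.

To bound $\mathsf P(B)$ from below, let $\mathsf Q$ be obtained from $\mathsf P$ by changing the variance of the last $m$ coordinates to $1-\delta$. Since $(1-\delta)m\le m-G$, we have $\mathsf Q(B)\ge\mathbf P\{\chi_m^2\le m\}\ge1/2$. Moreover,
$$\int\Big(\frac{d\mathsf Q}{d\mathsf P}\Big)^2d\mathsf P=\Big[1-\frac{4\delta^2}{(1+\delta)^2}\Big]^{-m/2}\le e^{4m\delta^2}\le e^{8G\delta}\le\frac gG .$$
The Cauchy–Schwarz inequality now gives $\mathsf P(B)\ge G/(4g)$.

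Let $\mathbf E_B$ denote expectation when $\theta$ is drawn from $\mathsf P(\cdot|B)$. Under the unconditioned prior, $Z$ is distributed as pure noise of variance $2+\delta$. Since $R(0,\varepsilon)=0$, the assumption on $\hat\theta$ implies
$$\mathbf E_B\|\hat\theta\|^2\le\frac{(2+\delta)n}{g^2\,\mathsf P(B)}\le\frac{12n}{gG}.$$
The conditioning does not affect the first $n-m$ coordinates of $\theta$, and $\mathbf E_B\|\theta\|^2\le2n$. Using (22) and $\|\hat\theta-\theta\|^2\ge\|\theta\|^2-2\|\hat\theta\|\|\theta\|$, we get
$$\mathbf E_B\big[\|\hat\theta-\theta\|^2-R(\theta,1)\big]\ge\delta(n-m)-\frac{10n}{\sqrt{gG}}\ge\frac{n\delta}2-\frac n{100G}\ge\frac{n\delta}4 .$$
The supremum of the regret is at least its mean under this prior. $\square$

3.4. PROOF OF THEOREM 4. For the upper bound take $g=n-r$. If $g$ exceeds a suitable absolute constant $g_0$, then $g\ge A^2$ and $\Gamma\ge g\ge\ell$ on the whole class. Theorem 2 then gives $\Delta_n(r)\le C(1+n/g^2)$. If $g\le g_0$, use the estimator $Z$, whose regret is at most $n\le(1+g_0)^2n/(1+g)^2$.

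For the lower bound we first show that $\Delta_n(r)\ge e^{-4}/4$. Let $\varepsilon=1$ and $\theta=(2,0,\dots,0)$, so that $R(\theta,1)=1\le r$. Suppose that the regret at zero is at most $e^{-4}/4$. The likelihood ratio of $\theta$ to $0$ has second moment $e^4$, so the Cauchy–Schwarz inequality gives $|\mathbf E_{\theta,1}\hat\theta_0|\le1/2$. The regret at $\theta$ is then at least $(3/2)^2-1$, which proves the claim.

Now put $G=1+n-r$ and $g=10^6G$. If $g>\sqrt n$, then $n/G^2$ is bounded and the previous step suffices. If $g\le\sqrt n$, there are two possibilities. Either the regret at $\theta=0$ exceeds $n/g^2$ for some $\varepsilon$, or by Theorem 3 the worst-case regret over $\{\Gamma\ge G\}$ is at least $n/(32G)$. The zero signal and the set $\{\Gamma\ge G\}$ both lie in $\{R\le r\varepsilon^2\}$. Hence $\Delta_n(r)\ge cn/G^2$. $\square$

## 4. Concluding Remarks

The constants in the filter (4) were chosen to keep the proof short and are far too large for practical use, so we report no simulations. The role of this filter is to show that the lower bounds have the right order. Only in Theorem 1(ii) have we identified an exact constant.

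Theorem 2 makes no claim when $\Gamma<\ell$. As shown in the introduction, any estimator other than interpolation has unbounded regret somewhere. Finally, the proofs use both the Gaussian noise and the fact that the oracle is a projection. Other ordered families, such as smoothing splines, are not covered.
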